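# Finite-Sample Scores for Discrete Causal Graphs with Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Unobserved confounders leave traces in an observational distribution that go beyond conditional independence, among them Verma equalities and instrumental inequalities. Bellot, Zhang and Bareinboim proposed to detect these with Watanabe's criterion WBIC, and proved it asymptotically sound and parsimonious under two assumptions on marginal likelihoods. This paper gives a score that has both properties without those assumptions, at finite sample sizes, and for any number $d$ of variables. First, we show that a different score is needed: on the instrumental variable graph one of the assumptions is false, and WBIC can fail to be parsimonious. Second, we penalize each graph by its average fit to a random probability table. For graphs whose c-components and their parent sets have bounded size, a penalty weight of order $\log d$ gives parsimony with high probability, for every distribution and every sample size. Third, the same score is sound above a separation threshold that no score can improve by more than a constant factor. The score decomposes over c-components and is exactly equal on equivalent graphs.

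## 1 Introduction

Causal discovery asks which causal graphs best explain an observed distribution. A score-based method answers by ranking the graphs, and two things are expected of the ranking. It should be *sound*: a graph that can generate the distribution should beat one that cannot. It should also be *parsimonious*: if two graphs can generate it and one allows a strictly smaller set of distributions, that one should win. Without latent variables, the Bayesian Information Criterion (BIC) has both properties asymptotically [4, 11].

Unobserved confounding brings two further kinds of constraint. Equalities such as Verma's [25] lower the dimension of the model. They are described by the nested Markov model [9], to which the BIC still applies [21]. Inequalities leave the dimension unchanged. The instrumental variable (IV) graph, $Z\to X\to Y$ with $X$ and $Y$ confounded, implies no equality, but it does imply Pearl's inequality [16]

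$$\sum_y\max_z P(x,y\mid z)\le 1 .$$

For binary variables the IV model and the unconstrained model both have dimension seven. A penalty based on dimension cannot prefer the smaller one.

Bellot, Zhang and Bareinboim [3] addressed this by combining the Widely applicable BIC (WBIC) [26] with a finite parameterization of the confounders. Their main theorem [3, Thm. 2] gives soundness and parsimony for a fixed set of variables as the sample size grows. It assumes, among other things, that the learning coefficient increases strictly with the model. Similar ordering assumptions underlie the singular BIC [6] and a recent extension of the WBIC approach to linear Gaussian graphs [28]. Other scores for latent variable models recover the structure up to its equality constraints [15], and BIC corrections exist for order constraints in regular models [14]. Guarantees with a growing number of variables are known for DAGs, e.g. [24].

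For a fixed set of variables one could enforce parsimony by listing all models and penalizing each by its rank under inclusion. Such a penalty need not decompose over the graph. It also requires the inclusion order, which is only partly known on four variables [1], although complete lists of constraints can be computed when each c-component has at most one confounder [19].

This paper proves a finite-sample, assumption-free form of [3, Thm. 2] for a decomposable score that uses neither the inclusion order nor a list of constraints (Thm. 2). The constants depend only on the local size of the graphs and the cardinalities of the variables. No positivity, faithfulness or regularity is required. The rate is optimal (Thm. 3), and even the asymptotic conclusion is false for WBIC (Prop. 2). To our knowledge, this is the first finite-sample guarantee of soundness and parsimony that covers all equality and inequality constraints of discrete causal graphs.

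### 1.1 Preliminaries

Let $\boldsymbol V$ be a set of $d\ge2$ observed variables. Each $V\in\boldsymbol V$ has domain $\Omega_V=\{0,\dots,|\Omega_V|-1\}$ with $2\le|\Omega_V|\le r$. A *causal graph* $\mathcal G$ is a DAG on $\boldsymbol V$ and a set $\boldsymbol U$ of parentless exogenous variables, in which each $V$ has at least one exogenous parent. A structural causal model (SCM) for $\mathcal G$ consists of independent exogenous variables with arbitrary domains and arbitrary mechanisms $V\leftarrow f_V(\boldsymbol{pa}_V,\boldsymbol u_V)$. Exogenous variables with the same children can be merged, so there are finitely many graphs on $\boldsymbol V$.

The *model* $\mathcal M(\mathcal G)$ is the set of distributions of $\boldsymbol V$ induced by these SCMs. A graph is *compatible* with the distributions in its model, and two graphs are *equivalent* if their models are equal.

A *c-component* $\boldsymbol C$ is a maximal set of observed variables connected through shared exogenous parents [23]. We write $Pa(\boldsymbol C)$ for $\boldsymbol C$ together with its observed parents. The *width* of $\mathcal G$ is $\max_{\boldsymbol C}|Pa(\boldsymbol C)|$. Every graph has width at most $d$, and a bound on the width does not limit the number of children of an observed variable.

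The data $\bar{\boldsymbol v}$ are $n$ independent draws from $P$, with empirical distribution $\hat P$. We write $R_{\boldsymbol A}$ for a marginal of a distribution $R$, $H$ for entropy and $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Proposition 1** ([18, 27]; see [3, Prop. 1]). *Every distribution in $\mathcal M(\mathcal G)$ is induced by an SCM in which each exogenous variable attached to a c-component $\boldsymbol C$ has $|\Omega_{Pa(\boldsymbol C)}|$ states.*

Such an SCM is specified by finitely many function values $\boldsymbol\xi$ and exogenous probabilities $\boldsymbol\theta$. In particular, $\mathcal M(\mathcal G)$ is compact.

## 2 Soundness and Parsimony of Scores with Unobserved Confounders

Lower scores are better throughout. Proofs are given in Appendix B.

### 2.1 Limits of the learning coefficient

In [3], $\boldsymbol\xi$ has a uniform prior and each $\boldsymbol\theta_U$ has an independent Dirichlet prior. The score $\mathcal S_{\rm WBIC}$ is the mean negative log-likelihood under the posterior obtained by raising the likelihood to the power $1/\log n$. For $P\in\mathcal M(\mathcal G)$, the learning coefficient $\lambda_{\mathcal G}$ is determined by the expansion of the marginal likelihood

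$$-\log P(\bar{\boldsymbol v}\mid\mathcal G)=nH(\hat P)+\lambda_{\mathcal G}\log n+O_p(\log\log n).$$

Assumption 1 of [3] says that incompatible graphs lose linearly in $n$ in log marginal likelihood. It always holds (Prop. 6). Assumption 2 says that $\mathcal M(\mathcal G_1)\subsetneq\mathcal M(\mathcal G_2)$ implies $\lambda_{\mathcal G_1}<\lambda_{\mathcal G_2}$. It fails in the basic example.

Let $Z,X,Y$ be binary. Let $\mathcal G_{\rm IV}$ be the IV graph, with exogenous variables $U_Z,U_{XY}$ as in [3]. Let $\mathcal G_{\rm full}$ be the complete DAG in the order $Z,X,Y$, with exogenous variables $U_Z,U_X,U_Y$. Then $\mathcal M(\mathcal G_{\rm IV})\subsetneq\mathcal M(\mathcal G_{\rm full})$. Let $\mathcal F$ be the six-dimensional family of positive distributions with $P(y\mid X=0,Z=0)=P(y\mid X=0,Z=1)$.

**Proposition 2.** *Let all Dirichlet hyperparameters be at least $1$.*

1. *For almost every $P\in\mathcal M(\mathcal G_{\rm IV})$, both graphs have learning coefficient $7/2$.*
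2. *The set $\mathcal F\cap\mathcal M(\mathcal G_{\rm IV})$ has positive measure in $\mathcal F$. Almost every $P$ in it satisfies no conditional independence and has, almost surely,*
$$\mathcal S_{\rm WBIC}(\mathcal G_{\rm IV},\bar{\boldsymbol v})-\mathcal S_{\rm WBIC}(\mathcal G_{\rm full},\bar{\boldsymbol v})=\left(\tfrac12+o(1)\right)\log n .$$

In the second case WBIC prefers the larger model by a growing margin. This does not contradict the conditional statement in [3], but it shows that removing Assumption 2 requires a change of score.

### 2.2 A penalty sensitive to all observational constraints

For any distribution $R$ of $\boldsymbol V$, define the smallest logarithmic loss that $\mathcal G$ can attain,

$$F_{\mathcal G}(R)=\min_{Q\in\mathcal M(\mathcal G)}\sum_{\boldsymbol v}R(\boldsymbol v)\log\frac1{Q(\boldsymbol v)}=H(R)+\min_{Q\in\mathcal M(\mathcal G)}\mathrm{KL}(R\|Q).\tag{1}$$

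Thus $-nF_{\mathcal G}(\hat P)$ is the maximized log-likelihood, and $\mathcal M(\mathcal G)=\{R:F_{\mathcal G}(R)=H(R)\}$.

**Definition 1** (Disagreement). *$\Delta(\mathcal G_1,\mathcal G_2)$ is the least size of a set $\boldsymbol W\subseteq\boldsymbol V$ such that $F_{\mathcal G_1}(R)-F_{\mathcal G_2}(R)$ depends on $R$ only through $R_{\boldsymbol W}$.*

Every $F_{\mathcal G}$ vanishes at point masses, so $\Delta=0$ exactly when the graphs are equivalent. If two graphs of width at most $k$ differ by the addition of one directed edge or one confounder, then $\Delta\le k$, by Lemma 1(a) below.

We measure the complexity of a graph by how well it fits random tables. This principle is familiar from Rademacher complexity [2] and from fitting propensity in structural equation models [17]. Our tables combine the Dirichlet law behind the BDeu score (see [12]) with a random choice of variables to hold constant. For $\boldsymbol T\subseteq\boldsymbol V$, let $R^{\boldsymbol T}$ be the distribution under which $\boldsymbol T$ has law $R_{\boldsymbol T}$ and all other variables equal $0$.

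**Definition 2** (Penalty and score). *Draw $R$ from the Dirichlet law on $\Omega_{\boldsymbol V}$ with all parameters $1/|\Omega_{\boldsymbol V}|$. Independently, draw a uniformly random subset $\boldsymbol T\subseteq\boldsymbol V$. Let $\mathcal G_0$ be the graph with no edges or confounding among observed variables. For a weight $a>0$, set*

$$\kappa(\mathcal G)=\mathbb E\left[F_{\mathcal G_0}(R^{\boldsymbol T})-F_{\mathcal G}(R^{\boldsymbol T})\right],\qquad \mathcal S_a(\mathcal G,\bar{\boldsymbol v})=nF_{\mathcal G}(\hat P)+a\,\kappa(\mathcal G).$$

For example, $\kappa(\mathcal G_{\rm full})-\kappa(\mathcal G_{\rm IV})$ is the mean divergence from the random table to the IV model. It is positive because the table violates Pearl's inequality with positive probability. In a large graph one might expect such gaps to become arbitrarily small. The next theorem shows that they grow in proportion to the disagreement.

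**Theorem 1.** *There are constants $c_0,C_0>0$, depending only on $k$ and $r$, such that any two graphs of width at most $k$ satisfy*

$$|\kappa(\mathcal G_2)-\kappa(\mathcal G_1)|\le C_0\,\Delta(\mathcal G_1,\mathcal G_2).$$

*If $\mathcal M(\mathcal G_1)\subseteq\mathcal M(\mathcal G_2)$, then also*

$$\kappa(\mathcal G_2)-\kappa(\mathcal G_1)\ge c_0\,\Delta(\mathcal G_1,\mathcal G_2).$$

### 2.3 Finite-sample guarantees and consistency for structure learning

We measure the separation of $P$ from a model by the Rényi divergence of order $1/2$,

$$\rho(P,\mathcal G)=\min_{Q\in\mathcal M(\mathcal G)}\ -2\log\sum_{\boldsymbol v}\sqrt{P(\boldsymbol v)Q(\boldsymbol v)} .$$

By compactness, $\rho(P,\mathcal G)>0$ exactly when $P\notin\mathcal M(\mathcal G)$. The following is our main result.

**Theorem 2.** *There are constants $A,B,c>0$, depending only on $k$ and $r$, with the following property. Let $d\ge2$, $n\ge1$, $\delta\in(0,1)$ and $a\ge A\log(d/\delta)$, and let $P$ be any distribution. With probability at least $1-\delta$, simultaneously for all graphs $\mathcal G_1,\mathcal G_2$ of width at most $k$ with $P\in\mathcal M(\mathcal G_1)$:*

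1. *(Soundness)*
$$\mathcal S_a(\mathcal G_2,\bar{\boldsymbol v})-\mathcal S_a(\mathcal G_1,\bar{\boldsymbol v})\ge n\rho(P,\mathcal G_2)-Ba\,\Delta(\mathcal G_1,\mathcal G_2).$$
2. *(Parsimony) If $\mathcal M(\mathcal G_1)\subsetneq\mathcal M(\mathcal G_2)$, then*
$$\mathcal S_a(\mathcal G_2,\bar{\boldsymbol v})-\mathcal S_a(\mathcal G_1,\bar{\boldsymbol v})\ge ca\,\Delta(\mathcal G_1,\mathcal G_2)>0.$$

The weight need not grow with $n$. The distribution may have zero or very small probabilities, and it may lie on the boundary defined by an inequality. Taking $k=d$ gives both conclusions of [3, Thm. 2] for all graphs, with neither assumption.

**Corollary 1.** *Fix $\boldsymbol V$ and $P$, and let $a_n\to\infty$ with $a_n/n\to0$. With probability tending to $1$, $\mathcal S_{a_n}$ is sound and parsimonious on all causal graphs over $\boldsymbol V$. If also $a_n/\log\log n\to\infty$, this holds almost surely for all large $n$.*

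**Corollary 2.** *Let $\mathbb G$ be a class of graphs of width at most $k$. Suppose that for each $\mathcal G\in\mathbb G$ incompatible with $P$ there is a compatible $\mathcal G'\in\mathbb G$ with $\rho(P,\mathcal G)\ge\beta\Delta(\mathcal G,\mathcal G')$, where $\beta>0$. Let $a\ge A\log(d/\delta)$ and $n>Ba/\beta$. With probability at least $1-\delta$, every minimizer of $\mathcal S_a$ on $\mathbb G$ is compatible with $P$, and its model is minimal under inclusion among the compatible models of $\mathbb G$.*

A sample of size $O(\beta^{-1}\log(d/\delta))$ therefore suffices. If one compatible model is contained in all the others, its equivalence class is recovered.

For fixed $\delta$, Thm. 2 ranks a compatible graph above an incompatible one once $n\rho$ exceeds a constant times $\Delta\log d$. This threshold is optimal in the worst case, at every scale of $\Delta$.

**Theorem 3.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $n\ge\log d$ and $1\le m\le d/2$ be integers, and let $\mathcal S$ be any score. There are a DAG $\mathcal G_1$ of width $2$ on $d$ binary variables and a $P\in\mathcal M(\mathcal G_1)$ such that, with probability at least $1/2$, some DAG $\mathcal G_2$ of width $2$ satisfies*

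$$m\le\Delta(\mathcal G_1,\mathcal G_2)\le3m,\qquad n\rho(P,\mathcal G_2)\ge\frac{\Delta(\mathcal G_1,\mathcal G_2)\log d}{4608},\qquad \mathcal S(\mathcal G_2,\bar{\boldsymbol v})\le\mathcal S(\mathcal G_1,\bar{\boldsymbol v}).$$

## 3 Properties of the Score and Its Computation

A search procedure benefits from a score that can be updated locally and that does not separate equivalent graphs. In [3, Prop. 5] the second property is asymptotic. Here both hold on every sample.

**Proposition 3.** *$\mathcal S_a$ is a sum over c-components $\boldsymbol C$ of terms that depend only on $a$, the arrows into $\boldsymbol C$, and the domains and data of $Pa(\boldsymbol C)$. Equivalent graphs have equal scores.*

Equivalence is itself a local property. Let $\mathcal G[\boldsymbol W]$ be the graph obtained by deleting the observed variables outside $\boldsymbol W$.

**Proposition 4.** *Two graphs $\mathcal G_1,\mathcal G_2$ are equivalent if and only if $\mathcal G_1[\boldsymbol W]$ and $\mathcal G_2[\boldsymbol W]$ are equivalent for every $\boldsymbol W=Pa(\boldsymbol C)$, where $\boldsymbol C$ is a c-component of either graph and its parents are taken in that graph.*

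### 3.1 Computing the score

Each local likelihood is an optimization problem whose size is bounded in terms of $k$ and $r$. The local penalties do not depend on the data or on $d$, so they can be tabulated once. They can also be simulated. Only small marginals of the random table are needed, and the stick-breaking representation of the Dirichlet law [20] approximates these without forming the full table.

**Proposition 5.** *Replace the expectation in Def. 2 by an average over $N$ independent draws of $(R,\boldsymbol T)$, using the same draws for all graphs. Decomposability and exact equality on equivalent graphs are preserved. There is $K=K(k,r)$ such that, if $N\ge K\log(d/\delta)$, Thm. 2 holds with adjusted constants and probability at least $1-2\delta$.*

The penalty can also be added to the score of [3], at the price of a larger weight.

**Proposition 6.** *Fix $\boldsymbol V$, $P$ and any positive Dirichlet hyperparameters. If $a_n/\log^2n\to\infty$ and $a_n/n\to0$, then $\mathcal S_{\rm WBIC}+a_n\kappa$ is almost surely sound and parsimonious for all large $n$. Moreover, Assumption 1 of [3] always holds.*

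## 4 Conclusions

Average fit to a random table increases strictly with the model of a discrete causal graph, whether the models differ by equalities or by inequalities. Used as a penalty, it gives a local score with finite-sample soundness and parsimony at the optimal rate.

Two limitations remain. The constant $c_0$ comes from a minimum over a finite list, and we give no numerical lower bound for it, so $A$ is not explicit and may be large. A weight such as $a=\log d\,\log n$ avoids the need to know it once $n$ is large. Also, the results concern the ranking of graphs. They do not show that greedy search finds a global minimizer.

## References

[1] M. M. Ansanelli, E. Wolfe, and R. W. Spekkens. The observational partial order of causal structures with latent variables. arXiv:2502.07891, 2025.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

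[3] A. Bellot, J. Zhang, and E. Bareinboim. Scores for learning discrete causal graphs with unobserved confounders. *AAAI*, 2024. Numbering follows Technical Report R-83, June 2023.

[4] D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3, 2002.

[5] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 1984.

[6] M. Drton and M. Plummer. A Bayesian information criterion for singular models. *JRSS B*, 79, 2017.

[7] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 68, 2004.

[8] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43, 2016.

[9] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

[10] J. Håstad. On bounded occurrence constraint satisfaction. *Information Processing Letters*, 74, 2000.

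[11] D. Haughton. On the choice of a model to fit data from an exponential family. *Annals of Statistics*, 16, 1988.

[12] D. Heckerman, D. Geiger, and D. M. Chickering. Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20, 1995.

[13] Z. Hu and R. J. Evans. Towards standard imsets for maximal ancestral graphs. arXiv:2208.10436, 2022.

[14] J. Mulder and A. E. Raftery. BIC extensions for order-constrained model selection. arXiv:1805.10639, 2018.

[15] I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes, and K. Zhang. Score-based causal discovery of latent variable causal models. *ICML*, 2024.

[16] J. Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.

[17] K. J. Preacher. Quantifying parsimony in structural equation modeling. *Multivariate Behavioral Research*, 41, 2006.

[18] D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

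[19] M. C. Sachs, E. E. Gabriel, R. J. Evans, and A. Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

[20] J. Sethuraman. A constructive definition of Dirichlet priors. *Statistica Sinica*, 4, 1994.

[21] I. Shpitser, T. S. Richardson, J. M. Robins, and R. J. Evans. Parameter and structure learning in nested Markov models. *UAI Workshop on Causal Structure Learning*, 2012.

[22] M. Studený, R. Hemmecke, and S. Lindner. Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*, 2010.

[23] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[24] S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Annals of Statistics*, 41, 2013.

[25] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[26] S. Watanabe. A widely applicable Bayesian information criterion. *JMLR*, 14, 2013.

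[27] J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

[28] M. Zhou, I. Ng, and J. Zhang. Differentiable causal discovery for singular linear models under confounding. arXiv:2601.01368, 2026.

## A Background

We use three standard inequalities. The first two follow from Jensen's inequality:

$$\mathrm{KL}(R\|P)+\mathrm{KL}(R\|Q)\ge-2\log\sum\sqrt{PQ},\tag{2}$$

$$\mathbb E_R\,g\le\mathrm{KL}(R\|P)+\log\mathbb E_P\,e^{g}.\tag{3}$$

The third is Csiszár's conditioning argument [5]. Let $\mathcal E$ be an event of positive probability that is invariant under permutations of the sample, and let $R^*=\mathbb E[\hat P\mid\mathcal E]$. Then

$$n\,\mathrm{KL}(R^*\|P)\le-\log\Pr(\mathcal E).\tag{4}$$

Indeed, the conditional law of the sample has all its marginals equal to $R^*$ and has divergence $-\log\Pr(\mathcal E)$ from $P^n$. Divergence from a product measure is at least the sum of the marginal divergences.

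## B Proofs

### B.1 Local structure of the loss

For $\boldsymbol A\subseteq\boldsymbol V$ define

$$\sigma^{\mathcal G}_{\boldsymbol A}(R)=\sum_{\boldsymbol T\subseteq\boldsymbol A}(-1)^{|\boldsymbol A\setminus\boldsymbol T|}F_{\mathcal G}(R^{\boldsymbol T}).$$

This is a function of $R_{\boldsymbol A}$, and it depends on $\mathcal G$ only through its model. These functions play the role that characteristic imsets play for DAGs and ancestral graphs [22, 13].

Given two graphs, put $h_{\boldsymbol A}=\sigma_{\boldsymbol A}^{\mathcal G_1}-\sigma_{\boldsymbol A}^{\mathcal G_2}$ and $\mathcal H=\{\boldsymbol A:h_{\boldsymbol A}\not\equiv0\}$. Let $\boldsymbol D$ be the union of the members of $\mathcal H$. By Möbius inversion, for every $\boldsymbol T\subseteq\boldsymbol V$,

$$F_{\mathcal G_1}(R^{\boldsymbol T})-F_{\mathcal G_2}(R^{\boldsymbol T})=\sum_{\boldsymbol A\in\mathcal H,\ \boldsymbol A\subseteq\boldsymbol T}h_{\boldsymbol A}(R_{\boldsymbol A}).\tag{5}$$

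**Lemma 1.** *Consider graphs of width at most $k$, and write $\Delta=\Delta(\mathcal G_1,\mathcal G_2)$.*

(a) *$F_{\mathcal G}=\sum_{\boldsymbol C}F_{\boldsymbol C}$, where $F_{\boldsymbol C}$ is a continuous function of $R_{Pa(\boldsymbol C)}$ determined by the arrows into $\boldsymbol C$ and the domains.*

(b) *$\sigma^{\mathcal G}_{\boldsymbol A}\equiv0$ unless some c-component $\boldsymbol C$ meets $\boldsymbol A$ and has $\boldsymbol A\subseteq Pa(\boldsymbol C)$. Up to the names of the variables, the nonzero $\sigma^{\mathcal G}_{\boldsymbol A}$ belong to a finite list of continuous functions that depends only on $k$ and $r$.*

(c) *$|\boldsymbol D|=\Delta$. There are at most $2\Delta$ sets of size at most $k$ such that each member of $\mathcal H$ lies in one of them. In particular, $|\mathcal H|\le2^{k+1}\Delta$.*

*Proof.* (a) Different c-components have disjoint sets of exogenous parents. Hence an SCM induces $Q=\prod_{\boldsymbol C}q_{\boldsymbol C}$ [23], where

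$$q_{\boldsymbol C}(\boldsymbol v)=\Pr\big(f_V(\boldsymbol{pa}_V,\boldsymbol U_V)=v\text{ for all }V\in\boldsymbol C\big)$$

depends only on the values of $Pa(\boldsymbol C)$. The factors can be chosen independently of one another. So the decomposition holds with $F_{\boldsymbol C}(R)=\inf_{q_{\boldsymbol C}}\mathbb E_R\log(1/q_{\boldsymbol C})\ge0$.

Replace the output of each mechanism, independently with probability $\varepsilon$, by a uniform value. The resulting factor is positive and at least $(1-\varepsilon)^kq_{\boldsymbol C}$. The infimum can therefore be restricted to positive factors, so $F_{\boldsymbol C}$ is finite and upper semicontinuous. If $R_i\to R$, then eventually $R_i\ge(1-\varepsilon)R$ pointwise, and so $F_{\boldsymbol C}(R_i)\ge(1-\varepsilon)F_{\boldsymbol C}(R)$. This gives lower semicontinuity.

(b) The value $F_{\boldsymbol C}(R^{\boldsymbol T})$ depends on $\boldsymbol T$ only through $\boldsymbol T\cap Pa(\boldsymbol C)$. It is zero when $\boldsymbol T\cap\boldsymbol C=\emptyset$, since the mechanisms of $\boldsymbol C$ can be constant. The contribution of $\boldsymbol C$ to $\sigma_{\boldsymbol A}^{\mathcal G}$ therefore vanishes unless $\boldsymbol A\subseteq Pa(\boldsymbol C)$ and $\boldsymbol A\cap\boldsymbol C\neq\emptyset$. At most $|\boldsymbol A|\le k$ components contribute. Each contribution is determined by a graph on at most $k$ observed variables, their domains, and the positions of $\boldsymbol A$ and $\boldsymbol C$ in it. This leaves finitely many possibilities.

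(c) By (5) with $\boldsymbol T=\boldsymbol V$, the difference $F_{\mathcal G_1}-F_{\mathcal G_2}$ is a function of $R_{\boldsymbol D}$. Suppose it is a function of $R_{\boldsymbol W}$, and let $V\in\boldsymbol A\setminus\boldsymbol W$. Then the terms of $h_{\boldsymbol A}$ indexed by $\boldsymbol T\not\ni V$ and by $\boldsymbol T\cup\{V\}$ cancel. Thus $\boldsymbol D\subseteq\boldsymbol W$, and $|\boldsymbol D|=\Delta$. By (b), each member of $\mathcal H$ lies in $Pa(\boldsymbol C)$ for a c-component $\boldsymbol C$, of one of the graphs, that meets $\boldsymbol D$. Each graph has at most $\Delta$ such components. ∎

**Proof of Thm. 1.** We may assume $\Delta\ge1$. Let $z_V=\mathbb 1\{V\in\boldsymbol T\}$. These are independent fair bits. By (5),

$$\kappa(\mathcal G_2)-\kappa(\mathcal G_1)=\mathbb E\,g,\qquad g=\sum_{\boldsymbol A\in\mathcal H}h_{\boldsymbol A}(R_{\boldsymbol A})\prod_{V\in\boldsymbol A}z_V .$$

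The upper bound follows from Lemma 1(b,c).

The marginal $R_{\boldsymbol A}$ is Dirichlet with parameters $1/|\Omega_{\boldsymbol A}|$. This law has full support and does not depend on $d$. Each $h_{\boldsymbol A}$ with $\boldsymbol A\in\mathcal H$ is one of finitely many nonzero continuous functions. Hence $\mathbb E|h_{\boldsymbol A}|\ge\gamma$ for some $\gamma=\gamma(k,r)>0$.

Now let $\mathcal M(\mathcal G_1)\subseteq\mathcal M(\mathcal G_2)$. Then $g\ge0$ for every $R$ and every $z$. We compare the mean of $g$ with its minimum, in the manner of arguments for beating a random assignment in constraint satisfaction [10].

Join two variables of $\boldsymbol D$ if some member of $\mathcal H$ contains both. By Lemma 1(c), this graph has $\Delta$ vertices and at most $k(k-1)\Delta$ edges. By Turán's theorem it has an independent set $\boldsymbol I$ with $|\boldsymbol I|\ge\Delta/(2k^2)$. No monomial of $g$ contains two variables of $\boldsymbol I$, so

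$$g=g_0+\sum_{V\in\boldsymbol I}z_Vg_V,$$

where $g_0$ and the $g_V$ do not depend on $z_{\boldsymbol I}$. Choosing $z_V=\mathbb 1\{g_V<0\}$ shows that $g_0\ge\sum_{V\in\boldsymbol I}\max(-g_V,0)$. Therefore

$$\mathbb E\,g=\mathbb E\Big[g_0+\tfrac12\sum_{V\in\boldsymbol I}g_V\Big]\ge\tfrac12\sum_{V\in\boldsymbol I}\mathbb E|g_V| .$$

For $V\in\boldsymbol I$, let $\boldsymbol A$ be an inclusion-maximal member of $\mathcal H$ containing $V$. Fix $R$ and the bits outside $\boldsymbol A$. By maximality, the alternating sum of $g_V$ over the $2^{|\boldsymbol A|-1}$ values of $z_{\boldsymbol A\setminus\{V\}}$ equals $h_{\boldsymbol A}(R_{\boldsymbol A})$. Hence $\mathbb E|g_V|\ge2^{1-k}\gamma$. The lower bound follows with $c_0=\gamma/(2^{k+1}k^2)$. ∎

### B.2 Soundness and parsimony

By (5), a difference of maximized likelihoods sees only a few marginals of $\hat P$. We may therefore replace $\hat P$ by any distribution with the same marginals. The next lemma finds one close to $P$, with a bound that involves neither $\log n$ nor the smallest probability of $P$. Its first step is a weighted form of outlier removal (compare [7]).

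**Lemma 2.** *Let $\hat P$ be the empirical distribution of $n$ independent draws from a distribution $P$ on a finite set. Let $\phi$ map this set to $\{0,1\}^m$, with one coordinate identically $1$, and let $L\ge1$. With probability at least $1-(160m^2)^me^{-L/2}$ there is a distribution $R$ with*

$$\mathbb E_R\,\phi=\mathbb E_{\hat P}\,\phi,\qquad n\,\mathrm{KL}(R\|P)\le37L .$$

*Proof.* Restrict to the support of $P$. Put $\lambda=\sqrt{L/n}$ and $\tau=1/(36\lambda^2)$.

*Step 1: weights.* For $\varepsilon>0$ and a function $w$ with values in $[0,1]$, let $M_\varepsilon=\varepsilon I+\mathbb E_P[w^2\phi\phi^\top]$. Maximize $\sum_xw(x)$ subject to

$$w(x)^2\,\phi(x)^\top M_\varepsilon^{-1}\phi(x)\le\tau\quad\text{for all }x .$$

The feasible set is compact and contains $0$. At a maximizer the constraint is tight wherever $w(x)<1$. Otherwise we could increase $w(x)$ slightly, which increases $M_\varepsilon$ and so preserves the other constraints. Thus

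$$\tau P(w<1)\le\operatorname{tr}\big(M_\varepsilon^{-1}(M_\varepsilon-\varepsilon I)\big)\le m.$$

The constraints can be written $w^2\phi\phi^\top\preceq\tau M_\varepsilon$. Let $\varepsilon\to0$ along a sequence on which the maximizers converge. The limit $w$, with $M=\mathbb E_P[w^2\phi\phi^\top]$ and $E=\{w<1\}$, satisfies $w^2\phi\phi^\top\preceq\tau M$ and $P(E)\le m/\tau$.

Define $\psi=M^{-1/2}w\phi$, taking the inverse on the range of $M$. Then $M^{1/2}\psi=w\phi$ and $\|\psi\|\le\sqrt\tau$, and $\mathbb E_P\psi\psi^\top$ is the orthogonal projection onto that range.

For a unit vector $e$, let $g$ be $e^\top\psi\,\mathbb 1_E$ or $e^\top\psi\,\mathbb 1_{E^c}$. Then $|\lambda g|\le1$ and $\mathbb E_Pg^2\le1$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,

$$\log\mathbb E_P\exp\big(\lambda(g-\mathbb E_Pg)\big)\le\lambda^2 .\tag{6}$$

*Step 2: the sample outside $E$.* Let $b_0=\sum_{x\notin E}(\hat P(x)-P(x))\psi(x)$. By (6) and Chernoff's bound, $\Pr(e^\top b_0>2\lambda)\le e^{-L}$. The unit sphere has a $\frac12$-net with at most $5^m$ points. So $\|b_0\|\le4\lambda$ except with probability at most $5^me^{-L}$.

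*Step 3: the sample inside $E$.* The number of observations in $E$ is binomial with mean at most $36mL$. By Chernoff's bound it exceeds $72mL$ with probability at most $e^{-L}$. When it does not, the integer vector $Y=n\sum_{x\in E}\hat P(x)\phi(x)$ has at most $(73mL)^m$ possible values. So, except with further probability at most $(73mL)^me^{-L}$, the observed value $y$ has $\Pr(Y=y)\ge e^{-L}$.

Put $R^*=\mathbb E[\hat P\mid Y=y]$. By construction and by (4),

$$\sum_{x\in E}R^*(x)\phi(x)=\sum_{x\in E}\hat P(x)\phi(x),\qquad\mathrm{KL}(R^*\|P)\le\lambda^2 .$$

Let $b_1=\sum_{x\in E}(R^*(x)-P(x))\psi(x)$. By (3) and (6), $\lambda e^\top b_1\le2\lambda^2$ for every unit $e$. Thus $b=b_0+b_1$ has $\|b\|\le6\lambda=1/\sqrt\tau$.

*Step 4: the distribution.* Define

$$R=(1-w)R^*+wP\,(1+\psi^\top b).$$

It is nonnegative because $|\psi^\top b|\le1$. Since $w=1$ outside $E$,

$$\mathbb E_P[w\phi\,\psi^\top b]=M^{1/2}b=\sum_{x\notin E}\hat P\phi+\sum_{x\in E}wR^*\phi-\sum_xwP\phi .$$

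Substituting gives $\sum_xR\phi=\sum_{x\in E}R^*\phi+\sum_{x\notin E}\hat P\phi=\mathbb E_{\hat P}\phi$. The constant coordinate shows that $R$ has total mass one.

The function $f(t)=t\log t-t+1$ is convex and satisfies $0\le f(t)\le(t-1)^2$. Hence

$$\mathrm{KL}(R\|P)=\mathbb E_Pf(R/P)\le\mathbb E_Pf(R^*/P)+\mathbb E_P(\psi^\top b)^2\le\lambda^2+36\lambda^2 .$$

The total failure probability is at most $(80mL)^me^{-L}$. The bound $L^m\le(2m)^me^{L/2}$ completes the proof. ∎

**Proof of Thm. 2.** There are at most $d^k$ nonempty subsets of $\boldsymbol V$ of size at most $k$, and so at most $d^{kj}$ families of $j$ such subsets. For one family, let $\phi$ consist of the constant $1$ and the indicators of all values of all its members. Then $m\le2r^kj$ and $j\le d^k$, so $(160m^2)^m\le d^{K_1j}$ for some $K_1=K_1(k,r)$.

Apply Lemma 2 with $L=2(K_1+k+1)j\log(d/\delta)$. The failure probabilities of all families sum to at most $\sum_{j\ge1}\delta d^{-j}\le\delta$. Thus, with probability at least $1-\delta$, every nonempty family $\mathcal H$ of such subsets admits a distribution $R$ with

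$$R_{\boldsymbol A}=\hat P_{\boldsymbol A}\ \text{ for all }\boldsymbol A\in\mathcal H,\qquad n\,\mathrm{KL}(R\|P)\le K_2|\mathcal H|\log(d/\delta),\tag{7}$$

where $K_2=74(K_1+k+1)$. We work on this event.

Let $P\in\mathcal M(\mathcal G_1)$. If $\Delta=0$, the graphs are equivalent and both sides of the soundness inequality vanish. Otherwise take the family $\mathcal H$ of Lemma 1, and $R$ as in (7). By (5), the difference $F_{\mathcal G_2}-F_{\mathcal G_1}$ has the same value at $\hat P$ and at $R$. By (1) and (2),

$$F_{\mathcal G_1}(R)\le H(R)+\mathrm{KL}(R\|P),\qquad F_{\mathcal G_2}(R)\ge H(R)+\rho(P,\mathcal G_2)-\mathrm{KL}(R\|P).$$

Therefore

$$\mathcal S_a(\mathcal G_2,\bar{\boldsymbol v})-\mathcal S_a(\mathcal G_1,\bar{\boldsymbol v})\ge n\rho(P,\mathcal G_2)-2n\,\mathrm{KL}(R\|P)+a\big(\kappa(\mathcal G_2)-\kappa(\mathcal G_1)\big).\tag{8}$$

Take $A=2^{k+3}K_2/c_0$. By (7) and Lemma 1(c), $2n\,\mathrm{KL}(R\|P)\le c_0a\Delta/2$. Both claims now follow from Thm. 1, with $B=C_0+c_0/2$ and $c=c_0/2$. ∎

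**Proof of Cors. 1 and 2.** For Cor. 1, apply Thm. 2 with $k=d$ and $\delta=de^{-a_n/A}\to0$. There are finitely many graphs, and each incompatible one has $\rho>0$. For the almost sure statement, note that (8) also holds with $R=\hat P$. By the law of the iterated logarithm, almost surely,

$$n\,\mathrm{KL}(\hat P\|P)\le n\sum_{P(\boldsymbol v)>0}\frac{(\hat P(\boldsymbol v)-P(\boldsymbol v))^2}{P(\boldsymbol v)}=O(\log\log n),$$

and Thm. 1 finishes the argument.

For Cor. 2, soundness shows that each incompatible $\mathcal G$ scores worse than its $\mathcal G'$ by at least $(n\beta-Ba)\Delta(\mathcal G,\mathcal G')>0$. Parsimony excludes the compatible graphs whose models are not minimal. ∎

### B.3 The lower bound

**Proof of Thm. 3.** Code the variables as $X_1,\dots,X_d\in\{-1,1\}$ and let $b=\lfloor d/2\rfloor$. For an injection $\pi:\{1,\dots,m\}\to\{1,\dots,b\}$, let $\mathcal G_\pi$ have the edges $X_i\to X_{b+\pi(i)}$. Under $P_\pi$, each of these pairs has law $(1+\theta xx')/4$, where $\theta=\sqrt{\log d/(16n)}\le1/4$. The remaining variables are uniform, and all pairs and remaining variables are independent.

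There are at least $(b/e)^m$ injections. At most $2^mb^{m/2}$ of them differ from a given one in fewer than $m/2$ places. A greedy choice gives $N\ge(\sqrt b/(2e))^m$ injections that pairwise differ in at least $m/2$ places. For large $d$, $\log N\ge(m/4)\log d\ge4\log2$.

The divergence of $P_\pi^n$ from the uniform law is at most $nm\theta^2\le(\log N)/4$. By Fano's inequality, any estimator of $\pi$ in this set errs with probability at least $1/2$ for some $\pi$. Apply this to a minimizer $\pi'$ of the score, and take $\mathcal G_1=\mathcal G_\pi$ and $\mathcal G_2=\mathcal G_{\pi'}$. It remains to bound $\Delta$ and $\rho$ when $\pi'\ne\pi$.

The loss $F_{\mathcal G_\pi}$ is the sum of the marginal entropies minus the mutual informations of the edges. So $\mathcal H$ consists of the edges present in exactly one of the two graphs, and $m\le\Delta\le3m$.

At least $m/2$ edges of $\mathcal G_\pi$ are absent from $\mathcal G_{\pi'}$. Each is linked by edges of $\mathcal G_{\pi'}$ to at most two others. We can thus select at least $m/6$ of them whose endpoints are mutually independent under every $Q\in\mathcal M(\mathcal G_{\pi'})$.

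For one selected pair, let $t$ be the total variation distance between its laws under $P_\pi$ and $Q$, and let $\mu,\nu$ be its means under $Q$. Then $|\mu|\le2t$ and $|\theta-\mu\nu|\le2t$, so $t\ge\theta/4$. The Rényi divergence of order $1/2$ is at least $t^2$, adds over products, and does not increase under marginalization. Hence

$$n\rho(P_\pi,\mathcal G_{\pi'})\ge\frac{nm\theta^2}{96}=\frac{m\log d}{1536}\ge\frac{\Delta\log d}{4608}.\qquad∎$$

### B.4 The counterexample for WBIC

**Proof of Prop. 2.** Use the coordinates $\eta=(P(z),P(x,y\mid z))$ for $\mathcal G_{\rm IV}$ and $\eta=(P(z),P(x\mid z),P(y\mid x,z))$ for $\mathcal G_{\rm full}$. Each ranges over a compact seven-dimensional product of simplices. The joint law $Q_\eta$ is polynomial in $\eta$, and $\eta\mapsto Q_\eta$ is a diffeomorphism from the interior onto the positive distributions. Fix a positive $P=Q_{\eta_0}$. Since $\eta_0$ is its only preimage, compactness gives $\|Q_\eta-P\|\ge c_1\|\eta-\eta_0\|$ for all $\eta$, with $c_1>0$.

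For fixed $\boldsymbol\xi$, the point $\eta$ is an affine function of $\boldsymbol\theta$. Its prior $\mu$ is thus a finite mixture, with positive weights, of measures on polytopes $\Pi_{\boldsymbol\xi}$. The Dirichlet densities are log-concave. By Prékopa's theorem each mixture component has a log-concave density on the affine span of its polytope. That density is bounded, and is positive and continuous on the relative interior.

*Claim.* Let $j$ be the least dimension of a polytope $\Pi_{\boldsymbol\xi}$ containing $\eta_0$. Suppose that $\eta_0$ is in the relative interior of every $j$-dimensional $\Pi_{\boldsymbol\xi}$ that contains it. Then $\lambda_{\mathcal G}=j/2$, and almost surely $\mathcal S_{\rm WBIC}=nH(\hat P)+(j/2+o(1))\log n$.

To prove this, put $K_n(\eta)=\mathrm{KL}(\hat P\|Q_\eta)$ and $s=n/\log n$. Then

$$\mathcal S_{\rm WBIC}-nH(\hat P)=\log n\cdot\frac{\int sK_ne^{-sK_n}\,d\mu}{\int e^{-sK_n}\,d\mu}.$$

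Almost surely $\sqrt s(\hat P-P)\to0$, by the law of the iterated logarithm. Substitute $\eta=\eta_0+t/\sqrt s$. Then $sK_n\to\frac12t^\top Jt$ pointwise, where the Fisher information $J$ is positive definite. By Pinsker's inequality, eventually $sK_n\ge c_2\|t\|^2-1$ with $c_2>0$, so dominated convergence applies.

Polytopes that miss $\eta_0$ contribute exponentially little to both integrals. Those of dimension above $j$ contribute $O(s^{-(j+1)/2})$. Each remaining polytope contributes asymptotically a positive multiple of $s^{-j/2}$ times the corresponding $j$-dimensional Gaussian integrals, whose ratio is $j/2$. This gives the expansion of WBIC. With $s=n$, the vector $\sqrt n(\hat P-P)$ is bounded in probability, and the same substitution gives $-\log\int e^{-nK_n}d\mu=(j/2)\log n+O_p(1)$. The claim follows.

Next, the kernels $q(x,y\mid z)=\mathbb 1\{x=f(z),\,y=g(x)\}$ affinely span the six-dimensional space of all kernels. Indeed, a linear functional $\sum\ell_z(x,y)q(x,y\mid z)$ takes on them the values $\ell_0(x,y)+\ell_1(x',y')$, over all pairs with $x\ne x'$ or $y=y'$. These pairs form a connected bipartite graph. If the values are all equal, $\ell_0$ and $\ell_1$ are therefore constant, and so is the functional.

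The IV kernels form the convex hull of these sixteen kernels, counted with multiplicity, and their average is uniform. Hence $\mathcal M(\mathcal G_{\rm IV})$ contains a neighbourhood of the uniform distribution. In particular, it has positive measure in $\mathcal F$.

For part 1, almost every $P$ avoids all faces of dimension below seven of all the polytopes. By Prop. 1, a compatible $P$ lies in some polytope. The claim then applies with $j=7$ to both graphs.

For part 2, parameterize $\mathcal F$ by its six free conditional probabilities. Both coordinate systems are polynomial in these. An affine subspace therefore either contains $\eta(\mathcal F)$ or meets it in a null set. So for almost every $P\in\mathcal F$, every face that contains $\eta_0$ has an affine span containing $\eta(\mathcal F)$.

- For $\mathcal G_{\rm IV}$, the closure of $\eta(\mathcal F)$ contains each of the deterministic kernels above, paired with any $P(z)$. So $\eta(\mathcal F)$ spans all seven dimensions, and the claim applies with $j=7$.
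- For $\mathcal G_{\rm full}$, the span of $\eta(\mathcal F)$ has dimension six, so no face of lower dimension contains $\eta_0$. The exogenous variables have $2$, $4$ and $8$ states. Let $\boldsymbol\xi$ list both values of $Z$, all four response functions of $X$, and the eight response functions of $Y$ that ignore $Z$ when $X=0$. Then $\Pi_{\boldsymbol\xi}$ is the closure of $\eta(\mathcal F)$, and the claim applies with $j=6$.

Subtracting gives the stated difference.

Finally, each marginal or conditional independence is a polynomial condition that fails somewhere in the closure of $\mathcal F$. The marginal ones fail when $Z=X=Y$ is uniform. The conditional ones fail when $Z,X$ are independent and uniform and $Y=XZ$. Each therefore holds only on a null subset of $\mathcal F$. ∎

### B.5 Properties of the score

**Proof of Prop. 3.** By Lemma 1(a), the term of $\boldsymbol C$ is

$$nF_{\boldsymbol C}(\hat P)+a\,\mathbb E\Big[\sum_{V\in\boldsymbol C}H\big((R^{\boldsymbol T})_V\big)-F_{\boldsymbol C}(R^{\boldsymbol T})\Big].$$

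The law of $(R^{\boldsymbol T})_{Pa(\boldsymbol C)}$ depends only on the domains in $Pa(\boldsymbol C)$. By (1), $F_{\mathcal G}$ depends only on $\mathcal M(\mathcal G)$, and hence so does the score. ∎

**Proof of Prop. 4.** We use the standard device of holding variables constant (see e.g. [8]). Take an SCM for $\mathcal G$ with law $Q$, and set the variables outside $\boldsymbol W$ to $0$ in every mechanism. This gives an SCM for $\mathcal G[\boldsymbol W]$ whose law satisfies $Q'(\boldsymbol w)\ge Q(\boldsymbol w,\boldsymbol 0)$. Conversely, an SCM for $\mathcal G[\boldsymbol W]$ extends to $\mathcal G$ by constant mechanisms. Hence

$$F_{\mathcal G}(R^{\boldsymbol W})=F_{\mathcal G[\boldsymbol W]}(R_{\boldsymbol W}).$$

Equivalent graphs therefore have equivalent induced subgraphs. If the subgraphs on $\boldsymbol W$ are equivalent, the same identity gives $h_{\boldsymbol A}\equiv0$ for all $\boldsymbol A\subseteq\boldsymbol W$. When this holds for every $\boldsymbol W=Pa(\boldsymbol C)$, Lemma 1(b) shows that $\mathcal H$ is empty, so $F_{\mathcal G_1}=F_{\mathcal G_2}$. ∎

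**Proof of Prop. 5.** The decomposition and the invariance in the proof of Prop. 3 hold for each draw. By Lemma 1(b), as $\mathcal G$ and $\boldsymbol A$ vary there are $O(d^k)$ distinct random variables $\mathbb 1\{\boldsymbol A\subseteq\boldsymbol T\}\sigma^{\mathcal G}_{\boldsymbol A}(R)$. They are uniformly bounded, with constants depending only on $k$ and $r$.

By Hoeffding's inequality, for a suitable $K$ all their averages lie within $c_02^{-k-3}$ of their means with probability at least $1-\delta$. By (5) and Lemma 1(c), each penalty difference then changes by at most $c_0\Delta/2$. So Thm. 1 holds with constants $c_0/2$ and $C_0+c_0/2$. The proof of Thm. 2 uses nothing else about the penalty. ∎

**Proof of Prop. 6.** Fix $\mathcal G$ and $n\ge2$. Let $(\hat{\boldsymbol\xi},\hat{\boldsymbol\theta})$ maximize the likelihood. By Prop. 1 the maximum is $e^{-nF_{\mathcal G}(\hat P)}$. Let $\ell\ge0$ be the negative log-likelihood minus $nF_{\mathcal G}(\hat P)$.

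Consider the parameters with $\boldsymbol\xi=\hat{\boldsymbol\xi}$ and $\boldsymbol\theta_U=(1-1/n)\hat{\boldsymbol\theta}_U+\boldsymbol p_U/n$, where each $\boldsymbol p_U$ is a probability vector with entries at least $1/(2|\Omega_U|)$. On this set every probability $Q(\boldsymbol v)$ is at least $(1-1/n)^{|\boldsymbol U|}$ times its fitted value, so $\ell\le2|\boldsymbol U|$. The volume of the set and the prior density on it are bounded below by fixed powers of $1/n$. Its prior mass is therefore at least $n^{-K}$, with $K$ independent of the data. For $\beta>0$ it follows that

$$0\le-\log\mathbb E_{\rm prior}\,e^{-\beta\ell}\le2\beta|\boldsymbol U|+K\log n .\tag{9}$$

The divergence of the tempered posterior from the prior is $-\beta\,\mathbb E_\beta\ell-\log\mathbb E_{\rm prior}e^{-\beta\ell}$, and it is nonnegative. Taking $\beta=1/\log n$ in (9) gives

$$0\le\mathcal S_{\rm WBIC}(\mathcal G,\bar{\boldsymbol v})-nF_{\mathcal G}(\hat P)\le2|\boldsymbol U|+K\log^2n .$$

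This error is $o(a_n)$, so the almost sure argument for Cor. 1 applies unchanged.

Taking $\beta=1$ in (9) gives $-\log P(\bar{\boldsymbol v}\mid\mathcal G)=nF_{\mathcal G}(\hat P)+O(\log n)$. By continuity, $F_{\mathcal G}(\hat P)\to F_{\mathcal G}(P)$ almost surely. The limit equals $H(P)$ for compatible graphs and is strictly larger for the others. This proves Assumption 1 of [3]. ∎
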